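# Finding Cheeger Cuts via the Hypergraph Heat Equation Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ikeda, Miyauchi, Takai, and Yoshida proposed to find a set of conductance $O(\sqrt{\phi_G})$ in a hypergraph $G$ by running the heat equation from a vertex and examining the level sets of the solution. Their analysis assumes a non-orthogonality condition and does not say how long the equation has to run.

We show that the required time can be doubly exponential. We construct $n$-vertex hypergraphs with $\phi_G\le n^{-1/4}$, polynomially bounded integer weights, and hyperedges of unbounded size, in which the exact solution from *every* vertex behaves as follows. The condition eventually holds and the desired set eventually appears, but all level sets have conductance $\Omega(1/\log n)$ until time $2^{2^{n^{1/5}}}$. With hyperedges of size at most three and bounded integer weights, we obtain a delay of $2^{2^{\Omega(n\phi_G)}}$ from one vertex. For usual graphs with polynomially bounded integer weights, polynomial time suffices under the same condition.

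## 1 Introduction

A basic task in clustering is to find a set of small conductance in a connected weighted hypergraph $G=(V,E,w)$. The degree of $u\in V$ is $d_G(u)=\sum_{e\ni u}w(e)$, and $D$ is the diagonal matrix of degrees. We allow hyperedges of size one, called *loops*, which only contribute to degrees. The *conductance* of a set $\emptyset\subsetneq S\subsetneq V$ is
$$
\phi_G(S)=\frac{\sum_{e\in\partial S}w(e)}{\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}},
$$
where $\partial S$ consists of the hyperedges meeting both sides and $\mathrm{vol}(S)=\sum_{u\in S}d_G(u)$. Let $\phi_G=\min_S\phi_G(S)$. A set of conductance $O(\sqrt{\phi_G})$ is called a *Cheeger cut*.

Ikeda, Miyauchi, Takai, and Yoshida [9] look for a Cheeger cut using the *heat equation*
$$
\frac{d\rho_t}{dt}\in-L_G(D^{-1}\rho_t),\qquad \rho_0=s, \tag{HE}
$$
where $L_G$ is the nonlinear hypergraph Laplacian (see Section 2). Their algorithm takes $s=\mathbf 1_v$, the unit mass at an arbitrary vertex $v$, and returns the best sweep set seen in a time interval. A *sweep set* at time $t$ is a nonempty proper set of the form $\{u\mid \rho_t(u)/d_G(u)\ge a\}$, or its complement. As in [9], vertices with equal values are never separated.

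At time $T$, the Laplacian acts on the solution like that of a usual graph $G_T$. Let $u_2(G_T)$ be a second eigenvector of the normalized Laplacian of this graph. The guarantee in [9, Corollary 2] is intended for sufficiently large $T$, under the condition
$$
u_2(G_T)^\top D^{-1}\rho_T\neq0. \tag{1}
$$
This leaves a quantitative question: when the method does work, how large must $T$ be?

We say that (HE) *eventually succeeds* if, for all sufficiently large $T$, condition (1) holds for every choice of $G_T$ and some sweep set has conductance at most $C\sqrt{\phi_G}$. Here and in the next two theorems, $c,C>0$ are suitable absolute constants.

**Theorem 1.** *Let $k\ge C$ be an integer and $n\ge Ck$ an even integer. There are a regular $n$-vertex hypergraph $G$ and a vertex $v$ with the following properties. The hyperedges have size at most three, the weights are integers at most $C$, and $ck/n\le\phi_G\le Ck/n$. For every $s$ with $\sum_u s(u)=1$ and $\|s-\mathbf 1_v\|_\infty\le c/n$:*

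*(a) every sweep set has conductance at least $c$ for $1\le t\le 2^{2^k}$, and also for $0\le t\le 1$ if $s=\mathbf 1_v$;*

*(b) (HE) eventually succeeds.*

Taking $k$ to be a small multiple of $n$ gives an arbitrarily small constant conductance and a delay of $2^{2^{\Omega(n)}}$. The delay occurs on an open set of initial vectors. With large hyperedges, it cannot be avoided by trying all initial vertices either.

**Theorem 2.** *For infinitely many $n$, there is an $n$-vertex hypergraph $G$ with integer weights at most $n^{C}$ and $\phi_G\le n^{-1/4}$ such that, for every vertex $v$ and $s=\mathbf 1_v$:*

*(a) every sweep set has conductance at least $c/\log n$ for $0\le t\le2^{2^{n^{1/5}}}$;*

*(b) (HE) eventually succeeds.*

Hence the guarantee of [9] cannot be supplemented with any bound of the form $T\le 2^{\mathrm{poly}(n)}$. Usual graphs behave differently.

**Proposition 3.** *Let $G$ be a connected $n$-vertex graph with positive integer weights at most $W$, and let $s=\mathbf 1_v$. If (1) holds at some time, then there is $T=O(n^3\log(nW)/\phi_G)$ such that, at every time $t\ge T$, some sweep set has conductance at most $\sqrt{10\phi_G}$.*

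Our theorems concern exact solutions. They do not cover simulations that keep introducing numerical noise, and we do not prove a matching upper bound for hypergraphs.

### 1.1 Sketch of proof

We first construct a quadratic form on a cone whose projected gradient flow is slow. The flow descends a narrow valley with $2^k$ zigzags. To advance, it must alternately open two switches, and opening a switch means escaping from a saddle point. The escape is triggered by a fading record of the previous opening of that switch. While one switch escapes at rate at most about $1/2$, the record of the other fades at rate about $1$. Each zigzag therefore multiplies the elapsed time by a constant factor. The records never vanish, so the flow does reach the end of the valley. There it releases a group of *hidden* coordinates, which were zero until then.

Next, we represent each coordinate as the difference between the values at a pair of vertices. Edges realize the quadratic form, and hyperedges of size three realize the constraints exactly. The hidden pairs straddle the sparse cut, so no sweep set is close to that cut before the release.

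For Theorem 2, we split the vertices into copies and add a hyperedge containing all vertices but one. It quickly turns any unit mass into nearly an affine image of the initial vector of Theorem 1. Afterwards, it acts as an ordinary edge.

### 1.2 Related work

Chung [6] analyzed heat kernel sweeps for graphs, and Chan, Kwok, and Lau [4] showed limitations of such sweeps for finding small sparse sets. The hypergraph Laplacian was developed in [5, 13]. The mixing bounds of Chan et al. [5] concern the distance from the stationary distribution, which becomes small in polynomial time in our examples. Sweep sets depend instead on the direction of approach. Takai et al. [12] studied a PageRank version. Ameranis et al. [1] gave a discrete-time version and pointed out that the analysis of [9] rests on an unproved assumption. We are not aware of a published superpolynomial lower bound on $T$ for instances where (HE) eventually succeeds.

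Several ideas in our construction have precedents. Geometrically growing passage times near saddle points appear in May and Leonard [10]. Du et al. [7] used this effect, with one saddle point per dimension, to make gradient descent exponentially slow. Šíma and Orponen [11] obtained exponential transients in symmetric Hopfield nets. Our valley is modeled on Nesterov's Chebyshev–Rosenbrock functions [8], and it lets us reuse two switches exponentially many times. Representing a signed matrix on pairs of vertices is the standard 2-lift [2].

### 1.3 Organization

Section 2 collects basic facts. Section 3 constructs the slow gradient flow. We prove Theorems 1 and 2 in Sections 4 and 5, respectively. Proposition 3 is proved in Appendix A, and the proofs omitted from Sections 2 and 3 are in Appendix B.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $a^\pm=\max\{\pm a,0\}$. Statements about derivatives hold almost everywhere.

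### 2.1 Heat equation

Let $f_e(x)=\max_{u\in e}x(u)-\min_{u\in e}x(u)$ and $Q(x)=\sum_e w(e)f_e(x)^2$. The Laplacian $L_G$ is the subdifferential of $Q/2$, and is therefore monotone. We work with $x_t=D^{-1}\rho_t$, which satisfies $D\,dx_t/dt\in-L_G(x_t)$. In words, each hyperedge $e$ moves heat at rate $w(e)f_e(x_t)$ from its maximizers to its minimizers, and may divide it arbitrarily among tied vertices.

The solution exists and is unique [9, Section 5]. Thus, to identify it, we only need to exhibit one consistent way of dividing the heat. It commutes with automorphisms and with the maps $x\mapsto ax+b\mathbf 1$ for $a,b\in\mathbb R$.

A *graph associated with $x$* is obtained by distributing each weight $w(e)$ over edges between maximizers and minimizers in $e$, and adding loops to restore the degrees. The graph $G_T$ is any graph associated with $x_T$.

For nonconstant $x$, let $\bar x$ be its degree-weighted mean and let
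$$
R(x)=\frac{Q(x)}{\sum_u d_G(u)(x(u)-\bar x)^2}\le2 .
$$
A nonconstant solution stays nonconstant, and $R(x_t)$ is non-increasing [5, Lemma 4.11]. Passing to an associated graph preserves $R(x)$ and the conductances of the sweep sets of $x$. By Cheeger's inequality for graphs, some sweep set has conductance at most $\sqrt{2R(x)}$.

We also use the following form of the maximum principle.

**Lemma 4.** *Let $x_t$ be a solution, and let $\tilde x_t$ be absolutely continuous with $D(d\tilde x_t/dt-\epsilon_t)\in-L_G(\tilde x_t)$. Then $\|x_t-\tilde x_t\|_\infty\le\|x_0-\tilde x_0\|_\infty+\int_0^t\|\epsilon_{t'}\|_\infty\,dt'$.*

### 2.2 Projected gradient flow

Suppose that some coordinates of a Euclidean space are declared *constrained*, and let $\mathcal K$ be the cone on which they are nonnegative. Let $F(z)=z^\top Az$ with $A$ symmetric. The *projected flow* of $F$ is
$$
\dot z=-Az+\lambda,\qquad z\in\mathcal K,
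$$
where $\lambda\ge0$ is supported on the constrained coordinates with $z_i=0$. A dot always denotes the derivative in the time variable $\tau$ of this flow.

There is a unique locally Lipschitz solution from each point of $\mathcal K$, since the equation is a Lipschitz perturbation of a maximal monotone one [3]. A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, for each $i$, either $\lambda_i=0$, or $z_i=\dot z_i=0$ and $\lambda_i=(Az)_i$.

**Lemma 5.** *Let $z(0)\ne0$, $\hat z=z/\|z\|$, and $\mu=F(\hat z)$. Then*
$$
\frac{d}{d\tau}F(z)=-2\|\dot z\|^2,\qquad \frac d{d\tau}\log\|z\|=-\mu,\qquad \dot\mu=-2\Big\|\frac{d\hat z}{d\tau}\Big\|^2 .
$$
*Let $\mu_\infty=\lim_{\tau\to\infty}\mu$. The set $\Gamma$ of limit points of $\hat z$ is nonempty, compact, and connected. Every $z\in\Gamma$ satisfies $F(z)=\mu_\infty$ and $(Az-\mu_\infty z)_i\ge0$, with equality unless $i$ is constrained and $z_i=0$.*

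## 3 A Slow Projected Gradient Flow

Let $\eta\le1/100$ be a sufficiently small constant with $1/\eta$ an integer, and let $k$ be sufficiently large in terms of $\eta$. In this section, implicit constants are independent of all parameters, including $\eta$. The letter $\sigma$ ranges over $\{+,-\}$.

The *core vector* $y$ has $4k+10$ coordinates. The coordinates $g,a_1,\dots,a_{2k},r_\sigma$ are free. The coordinates $b$, $p_i,q_i$ $(1\le i\le k)$, and $p_\sigma,p'_\sigma,q_\sigma$ are constrained. Define linear forms
$$
\begin{gathered}
a_0=g-b,\qquad \ell=4a_0-b,\qquad \Delta_\sigma=p_\sigma-p'_\sigma,\\
s_0=b-2a_0,\qquad s_i=2(p_i+q_i)-a_i\quad(1\le i\le k),\qquad s_\sigma=2\sigma s_k-a_k,
\end{gathered}
$$
and the quadratic form
$$
\begin{aligned}
H(y)={}&a_{2k}^2+\sum_{i=1}^{2k}(a_i-\eta a_{i-1})^2+\sum_{i=1}^k\big[(p_i-q_i-\eta s_{i-1})^2+p_iq_i\big]\\
&+\sum_\sigma\big[(p_\sigma+p'_\sigma-q_\sigma-\eta s_\sigma)^2+(p_\sigma+p'_\sigma)q_\sigma+p'_\sigma(p_\sigma+\eta q_1)+(r_\sigma-\Delta_\sigma)^2\big].
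\end{aligned}
$$
Every term is nonnegative on the cone. The first line creates the valley. The second creates the two switches and their records $r_\sigma$.

We add $M\ge2$ constrained *hidden* coordinates and write $\Xi$ for their sum. For $B\ge14$, let
$$
F(z)=H(y)+2\ell(y)\,\Xi-B\,\Xi^2,
$$
where $z$ consists of $y$ and the hidden coordinates. Let $A$ be the matrix of $F$.

**Theorem 6.** *Start the projected flow of $F$ at a point of $\mathcal K$ with $\|y-\mathbf 1_g\|\le\eta$ and all hidden coordinates zero. By symmetry, the hidden coordinates have a common value $\xi(\tau)$. Then:*

*(a) $\xi(\tau)=0$ for $\tau\le2^{2^{k-3}}$;*

*(b) $e^{-B\tau}\|z(\tau)\|\to\infty$.*

### 3.1 The valley

Given $y$ in the cone with $\ell(y)\ge0$, define $y^*$ by keeping $g,b$ and recursively setting
$$
\begin{gathered}
a_i^*=\eta^ia_0,\qquad p_i^*=\eta(s_{i-1}^*)^+,\qquad q_i^*=\eta(s_{i-1}^*)^-,\\
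r_\sigma^*=p_\sigma^*=\eta(s_\sigma^*)^+,\qquad q_\sigma^*=\eta(s_\sigma^*)^-,\qquad (p'_\sigma)^*=0 .
\end{gathered}
$$
Only the first term of $H$ survives, so $H(y^*)=\eta^{4k}a_0^2$. Set
$$
\varepsilon=10\eta^{4k},\qquad\zeta=\eta^{k+2}.
$$
The ratio $\sqrt\varepsilon/\zeta$ tends to zero as $k$ grows.

**Lemma 7.** *Let $y$ lie in the cone and satisfy $\ell(y)\ge0$.*

*(i) The vector of all differences $a_i-a_i^*$, $p_i-p_i^*$, $q_i-q_i^*$, $p_\sigma+p'_\sigma-p_\sigma^*$, $q_\sigma-q_\sigma^*$ has norm $O(\sqrt{H(y)})$.*

*(ii) If $b\le7a_0/4$, then $\|y-y^*\|=O(\sqrt{H(y)})$ and $H(y-y^*)\ge-O(\eta)H(y)$.*

*(iii) If $H(y)\le2\varepsilon\|y\|^2$, then $\|y\|\le8a_0$.*

We call a nonzero vector satisfying the hypotheses of (iii) *low*. Its position along the valley is $\theta=b/a_0\in[0,4]$. We have $s_i^*/a_i^*=\Lambda^i(\theta-2)$, where $\Lambda(x)=2|x|-1$ is the tent map. In particular, $s_k^*=(-1)^ja_k^*$ at the positions
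$$
\theta_j=1+j2^{1-k}\qquad(0\le j\le2^k).
$$
For a low vector, $\eta a_k^*\ge12\zeta\|y\|$. Therefore
$$
p_\sigma^*\ge12\zeta\|y\|\qquad\text{if }\theta=\theta_j\text{ and }\sigma=(-1)^j. \tag{2}
$$
At any position, some $\sigma$ has $\sigma s_k^*\le0$, and thus $q_\sigma^*\ge\eta a_k^*$. By (i), every low vector satisfies
$$
\max\{q_+,q_-\}\ge\zeta\|y\|. \tag{3}
$$

Now consider the flow in Theorem 6. Let $\tau_*\le\infty$ be the first time at which $\ell=0$. Until then, $\xi=0$ and $y$ follows the projected flow of $H$.

**Lemma 8.** *There is a finite $\tau_0<\tau_*$ with $\theta(\tau_0)\le1/8$ and $\mu(\tau_0)\le\varepsilon$.*

It follows that $y$ is low and $0\le\mu\le\varepsilon$ on $[\tau_0,\tau_*]$. On this interval, Lemma 5 and the Cauchy–Schwarz inequality give
$$
\|\hat z(\tau)-\hat z(\tau')\|^2\le\varepsilon|\tau-\tau'|. \tag{4}
$$
By Lemma 7(iii), $\theta$ is an $O(1)$-Lipschitz function of $\hat z$ there. Changing $\theta$ by $1/4$ thus takes time $\Omega(1/\varepsilon)$.

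### 3.2 The switches

Call two coordinates *partners* if they are $p_i,q_i$, or $p_\sigma,q_\sigma$, or $p'_\sigma,q_\sigma$.

**Lemma 9.** *Let $\tau_0+1\le\tau\le\tau_*$. If a partner of the coordinate $z_j$ is at least $\zeta\|z\|$ at time $\tau$, then $z_j(\tau)=0$.*

*Proof.* By (4), the partner is at least $\zeta\|z\|/2$ throughout $[\tau-1,\tau]$. On this interval, $\hat z_j\le2\varepsilon/\zeta<\zeta/8$. The squares in $H$ contribute $O(\sqrt\varepsilon)$ to $(A\hat z)_j$, and the products contribute at least $\zeta/4$. Whenever $\hat z_j>0$, its derivative is therefore $-(A\hat z)_j+\mu\hat z_j\le-\zeta/8$. Hence it reaches zero within the interval and stays there. ∎

Fix $\sigma$ and omit it from the notation. At all times, including those after $\tau_*$,
$$
\dot\Delta=\tfrac12\Delta+2(r-\Delta)+\tfrac\eta2q_1+\lambda_p-\lambda_{p'},\qquad \dot r=\Delta-r. \tag{5}
$$

**Lemma 10.** *If $\theta=7/4$ at some time in $[\tau_0,\tau_*]$, then $\Delta_\sigma\ge0$ and $r_\sigma>0$ for both $\sigma$ at all later times.*

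*Proof.* The flow has passed $\theta_0$ and $\theta_1$. By (2) and Lemma 7(ii), each switch has had $\Delta>0$ and $r>0$ at some time. If $\Delta<0$, then $p'>0$ and $\lambda_{p'}=0$. So (5) gives $\frac d{d\tau}(\Delta^-+r^-)\le2(\Delta^-+r^-)$, and both variables remain nonnegative. Then $\dot r\ge-r$ keeps $r$ positive. ∎

*Proof of Theorem 6(a).* We may assume $\tau_*<\infty$, so that $\theta(\tau_*)=4$. Let $\tau''$ be the first time after $\tau_0$ with $\theta=3$, and let $\tau'$ be the last earlier time with $\theta=9/4$. Then $\tau'\ge\tau_0+1$.

On $[\tau',\tau'']$, we have $p_1^*\ge\eta a_0/4$, so $q_1=0$ by Lemmas 7 and 9. By (3) and Lemma 9, at each time some switch has $p_\sigma=p'_\sigma=0$. Define
$$
W_\sigma=(\Delta_\sigma+2r_\sigma)/\|z\|,
$$
which lies in $(0,3]$ by Lemma 10.

Where $\Delta>0$, we have $\lambda_p=0$, and (5) gives $\dot\Delta+2\dot r\le\Delta/2$. Almost everywhere on the set where $\Delta=0$, we have $\dot\Delta+2\dot r=-2r=-(\Delta+2r)$. Consequently, on $[\tau',\tau'']$,
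$$
\frac d{d\tau}\log W_\sigma\le\frac12+\varepsilon,\qquad \frac d{d\tau}\log(W_+W_-)\le-\frac12+2\varepsilon. \tag{6}
$$

For each $\theta_j\in[5/2,3]$, let $\tau'+T_j$ be the first time after $\tau'$ with $\theta=\theta_j$. Then $T_j=\Omega(1/\varepsilon)$. Put $\sigma=(-1)^j$. At that time, $p'_\sigma\le\sqrt{p_\sigma p'_\sigma}\le\sqrt\varepsilon\|z\|$, so (2) and Lemma 7(i) give $W_\sigma\ge\zeta$. The second inequality in (6) now yields
$$
W_{-\sigma}\le(9/\zeta)\,e^{-(1/2-2\varepsilon)T_j}.
$$
At time $\tau'+T_{j+1}$, we must have $W_{-\sigma}\ge\zeta$. By the first inequality in (6),
$$
(\tfrac12+\varepsilon)(T_{j+1}-T_j)\ge(\tfrac12-2\varepsilon)T_j-\log(9/\zeta^2).
$$
Hence $T_{j+1}\ge\frac32T_j$ for large $k$. There are $2^{k-2}$ such steps, so $\tau_*\ge(3/2)^{2^{k-2}}\ge2^{2^{k-3}}$. ∎

*Proof of Theorem 6(b).* By Lemma 5, it suffices to show $\mu_\infty<-B$. Suppose instead that $-B\le\mu_\infty\le\varepsilon$, and let $z\in\Gamma$.

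We first show that the core $y$ of $z$ is low. Lemma 5 at a hidden coordinate gives $\ell\ge B\Xi+\mu_\infty\xi\ge B\Xi/2\ge0$. Thus $H(y)\le F(z)=\mu_\infty$. Moreover, $\Xi\le2\ell/B\le\|y\|$, so $\|y\|^2\ge1/2$ and $y$ is low. Since $a_0>0$, the terms of $H$ involving only $a_0,\dots,a_{2k}$ cannot all vanish. Hence $\mu_\infty>0$.

Next, we claim that at $z$,
$$
q_\sigma=0\ \text{ and }\ p'_\sigma>0\qquad\text{for some }\sigma. \tag{7}
$$
If not, we construct a direction $\nu$ in the core coordinates as follows.

- Increase $g$ and $b$ at rate $1$, and keep every $a_i$ fixed.
- For $i=1,\dots,k$ in turn, change $p_i-q_i$ at rate $\eta s_{i-1}(\nu)$ by moving one coordinate. Decrease a positive coordinate if this has the required effect, and otherwise increase its partner.
- In the same way, change $p_\sigma+p'_\sigma-q_\sigma$ at rate $\eta s_\sigma(\nu)$. Decrease a positive coordinate if possible, and otherwise increase $p_\sigma$ or $q_\sigma$.
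- Change $r_\sigma$ at rate $\Delta_\sigma(\nu)$.

All squares in $H$ stay fixed, and no product increases. Indeed, a coordinate is increased only when its partners vanish, and $q_1$ is not increased because $s_0(\nu)=1$. Also, $p_\sigma$ is increased only if $q_\sigma=0$, in which case $p'_\sigma=0$ because (7) fails. As $\ell(\nu)=-1$, we get $\langle Az,\nu\rangle\le0$.

Since $|s_i(\nu)|=(2\eta)^i$, the part of $\nu$ outside $g,b$ has norm $O(\eta)$. Hence $\langle z,\nu\rangle\ge a_0-O(\eta)\|y\|>0$, and $\langle Az-\mu_\infty z,\nu\rangle<0$. But $\nu$ decreases no constrained coordinate that is zero, so this contradicts Lemma 5. This proves (7).

The two closed sets $\{z\in\Gamma\mid q_\sigma=0\}$ cover $\Gamma$ by (7) and are disjoint by (3). As $\Gamma$ is connected, the same $\sigma$ satisfies (7) throughout $\Gamma$. Hence $p'_\sigma(\tau)>0$ for all large $\tau$.

At a point of $\Gamma$, the equality in Lemma 5 for $p'_\sigma$ gives $\eta q_1=O(\sqrt\varepsilon)$. This forces $\theta>7/4$, since otherwise $q_1^*\ge\eta a_0/4$. So the hypothesis of Lemma 10 holds, whether or not $\tau_*$ is finite. For large $\tau$, we therefore have $p_\sigma\ge p'_\sigma>0$ and $r_\sigma>0$. Both multipliers in (5) vanish, and
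$$
\frac d{d\tau}\Big(\Delta+\frac74r\Big)\ge\frac{\Delta+r}4\ge\frac17\Big(\Delta+\frac74r\Big).
$$
Thus $\|z(\tau)\|$ is unbounded. This is impossible, because $\mu\ge\mu_\infty>0$ makes it decreasing. ∎

## 4 Proof of Theorem 1

Fix $\eta$ as above. Let $C_0\ge9$ be an integer constant bounding the absolute row sums of the matrix of $H$, and set $B=400C_0$. From now on, implicit constants may depend on $\eta$ and $B$. By shifting $k$, it suffices to prove Theorem 1 with the delay $2^{2^{k-3}}$.

### 4.1 Construction

Let $N=n/2$ and $M=N-(4k+11)\ge N/2$. We replace the coordinate $g$ by two free coordinates $Y_0,Y_1$ through the rotation
$$
g=(3Y_0-4Y_1)/5,\qquad g'=(4Y_0+3Y_1)/5 .
$$
This gives a vector $Y$ with $N$ coordinates. Let $\widehat A$ be the matrix of $F-B(g')^2$ in these coordinates. Its projected flow consists of the flow of Section 3 and the equation $\dot g'=Bg'$.

Each coordinate $i$ gets a *pair* of vertices $(i,+),(i,-)$, and we set $v=(0,+)$. We define three hypergraphs on these $n$ vertices.

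- The graph $G_0$ joins $(i,\sigma)$ to $(j,\sigma')$ with weight $B-\sigma\sigma'\widehat A_{ij}$ for $i\neq j$. It joins $(i,+)$ to $(i,-)$ with weight $2B+\widehat A_{ii}$.
- To obtain $G_1$ from $G_0$, for each constrained $i$, move weight $B/2$ from the edge $\{v,(i,-)\}$ to the triple $\{v,(i,+),(i,-)\}$.
- To obtain $G_2$ from $G_1$, move weight $1$ from the edge $\{(1,+),(1,-)\}$ to the hyperedge $V\setminus\{v\}$.

So far, the degree of $(i,\sigma)$ is at most $2BN+\widehat A_{ii}+B/2+1$. In each hypergraph, we add loops to make all degrees equal to $d=2B(N+1)$.

Hidden vertices in different pairs are joined with weight $2B$ if their signs agree, and are not joined otherwise. Every other two vertices are joined by an edge of weight between $B/3$ and $3B$.

The hypergraph of Theorem 1 is $G_1$, while $G_2$ is needed in Section 5. Multiplying all weights by $50/\eta^2$ makes them bounded integers and changes neither (HE) nor any conductance.

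### 4.2 Simulating the projected flow

Put $\tau=2t/d$ and $\beta=e^{B\tau}-1$. We write a solution as
$$
x_t(i,\sigma)=\bar x+e^{-t}\big(e^{B\tau}U_i+\sigma Y_i\big),\qquad\sum_iU_i=0. \tag{8}
$$
The Laplacian of $G_0$ multiplies the vector $(i,\sigma)\mapsto U_i$ by $2BN$. It maps $(i,\sigma)\mapsto\sigma Y_i$ to $(i,\sigma)\mapsto\sigma(dY+2\widehat AY)_i$. Hence the heat equation on $G_0$ reads
$$
\dot U=0,\qquad\dot Y=-\widehat AY. \tag{9}
$$
Moving additional heat from $(i,-)$ to $(i,+)$ at rate $2e^{-t}\lambda_i$ adds $\lambda_i$ to $\dot Y_i$ and leaves $U$ unchanged.

Our reference initial vector is $\frac{10}3\mathbf 1_v$. It has $y=\mathbf 1_g$, $g'=4/3$, and $U=U^\circ:=\frac53(\mathbf 1_0-\mathbf 1/N)$. Let $\omega=\|y-\mathbf 1_g\|_\infty$.

**Lemma 11.** *Consider a solution on $G_1$ or $G_2$. Suppose that at some time $\tau_a\ge0$, we have $Y\in\mathcal K$, the hidden coordinates vanish, $\|y-\mathbf 1_g\|\le\eta$, and*
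$$
\max\big\{\omega,\ |g'-\tfrac43e^{B\tau}|,\ e^{B\tau}\|U-U^\circ\|_\infty\big\}\le\beta/100. \tag{10}
$$
*Then $U$ stays constant and $Y$ follows the projected flow until a finite time $\tau_b>\tau_a$ at which $\xi=\beta/2$.*

*Proof.* Keep $U$ constant and let $Y$ follow the projected flow. Let $\tau_b$ be the first time after $\tau_a$ with $\xi=\beta/2$. We verify that (8) solves the heat equation up to $\tau_b$.

The last two bounds in (10) persist, because their left sides are proportional to $e^{B\tau}$. For the first, we have
$$
\dot\omega\le C_0(1+\omega+\Xi),\qquad\dot\xi\ge B\Xi-C_0(1+\omega).
$$
Thus $J=1+\omega-2C_0\xi/B$ satisfies
$$
\dot J\le2C_0(1+\omega)-C_0\Xi\le2C_0J. \tag{11}
$$
The function $1+\beta/100$ satisfies the reverse inequality, so $J\le1+\beta/100$. Hence $\omega\le\beta/50$ up to $\tau_b$. By Theorem 6(b), $\tau_b$ is finite.

Let $X(i,\sigma)=e^{B\tau}(U_i+\frac5{3N})+\sigma Y_i$. Differences of values of $x_t$ are $e^{-t}$ times those of $X$. Up to errors of at most $0.04\beta$,
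$$
X(v)=\tfrac{10}3+\tfrac{41}{15}\beta,\qquad X(0,-)=\tfrac35\beta,\qquad X(1,\sigma)=\tfrac45\sigma\beta, \tag{12}
$$
while $X(i,\sigma)=\sigma\xi$ for hidden $i$, and $X(i,\sigma)=0$ for the remaining $i$.

The extremes on $V\setminus\{v\}$ are therefore attained at $(1,\pm)$. So the large hyperedge of $G_2$ can act exactly as the edge it replaced.

Furthermore, $X(v)$ exceeds every other value by at least $e^{B\tau}$. If $Y_i>0$, the triple of $i$ acts as the edge it replaced. If $Y_i=0$, it may redirect heat from $(i,-)$ to $(i,+)$ at any rate up to $\frac B2e^{-t}e^{B\tau}$. In constrained rows of $\widehat A$, the hidden coordinates have nonpositive coefficients, so $\lambda_i\le C_0(1+\omega)\le C_0e^{B\tau}$. The required rate $2e^{-t}\lambda_i$ is thus available. ∎

The next lemma shows that small violations of the hypotheses are repaired in finite time.

**Lemma 12.** *Consider a solution on $G_1$ or $G_2$ at times when $\omega\le1/10$, $B|\Xi|\le1$, and $x_t(v)$ exceeds all other values by at least $e^{-t}$. Then $\dot Y_i\ge1$ for constrained $i$ with $Y_i<0$, and $\dot Y_i\le-1$ for hidden $i$ with $Y_i>0$.*

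*Proof.* We only use the equations at $(i,\pm)$. The hyperedge $V\setminus\{v\}$ can only push $Y_i$ toward zero, so we may ignore it.

Suppose $Y_i<0$. Compared with $G_0$, the vertex $(i,+)$ gains heat and $(i,-)$ loses heat, each at rate at least $\frac B2e^{-t}$. Since $|(\widehat AY)_i|\le2C_0$, we get $\dot Y_i\ge B/4-2C_0\ge1$.

If $i$ is hidden and $Y_i>0$, the triple acts as an edge. Then $\dot Y_i\le-\ell+B\Xi\le-1$. ∎

We say that a pair is *tied* if its two vertices have the same value.

**Lemma 13.** *There is a constant $c_0>0$ such that the following holds on $G_1$ and $G_2$ whenever $\|x_0-\frac{10}3\mathbf 1_v\|_\infty\le c_0/n$. A hidden pair that is initially tied stays tied for $t\le1$. All hidden pairs are tied for $1\le t\le2^{2^{k-3}}$. For all large $t$, we have $R(x_t)=O(k/n)$.*

*Proof.* Lemma 11 applies to the reference solution with $\tau_a=0$. For that solution and $t\le1$, (11) gives $\omega\le e^{2C_0\tau}-1\le\beta/200$.

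By Lemma 4, for $t\le1$, the vectors $U$ and $Y$ of our solution differ from those of the reference by $O(c_0/n)$ in each coordinate. For small $c_0$, Lemma 12 therefore applies throughout this interval, whose length in $\tau$ is $2/d$. Initially, the constrained coordinates satisfy $|Y_i|\le c_0/n\le2/d$. Hence hidden coordinates that are zero stay zero, and at $t=1$ we have $Y\in\mathcal K$ with all hidden coordinates zero.

At $t=1$, we have $\beta=\Theta(1/n)$. So (10) holds for small $c_0$, and $\|y-\mathbf 1_g\|=O(\sqrt k/n)\le\eta$. Lemma 11 and Theorem 6(a) now give the claim about ties.

Let $\psi(i,\sigma)=\sigma$ for hidden $i$ and $\psi=0$ elsewhere. At time $\tau_b$, we have $\|U\|=O(1)$, and each of the $O(k)$ non-hidden coordinates of $Y$ is $O(\beta)$. Thus $x_t-\bar x\mathbf 1$ is proportional to $\psi+\chi$ with $\|\chi\|^2=O(k)$. The construction gives $Q(\psi)=O(kn)$, and $Q(\chi)\le2d\|\chi\|^2=O(kn)$. Since $\|\psi+\chi\|^2=\Omega(n)$, we obtain $R(x_t)=O(k/n)$. This bound persists because $R$ is non-increasing. ∎

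### 4.3 Sweep sets

**Lemma 14.** *The hypergraph $G_1$ has conductance $\Theta(k/d)$. Every nonempty proper set that splits at most one hidden pair has conductance $\Omega(n/d)$. In every associated graph, the third smallest eigenvalue of the normalized Laplacian is $\Omega(n/d)$.*

*Proof.* The hidden vertices of sign $+$ form a set with volume $\Theta(nd)$ and boundary weight $O(kn)$. Conversely, each of the $\Omega(k)$ non-hidden vertices is joined to all other vertices with weight $\Omega(1)$. So every set $S$ has boundary weight $\Omega(k\min\{|S|,n-|S|\})$.

A hidden vertex is joined to any other hidden pair with total weight $2B$. If $S$ splits at most one hidden pair, its boundary weight is therefore $\Omega(|S|(n-|S|))$.

Finally, the vertices of each sign span a complete graph with weights $\Omega(1)$, and these edges belong to every associated graph. On vectors that sum to zero over each of the two sign classes, their Laplacian form is $\Omega(n)\|x\|^2$. These vectors form a subspace of codimension two, so the min–max principle gives the last claim. ∎

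*Proof of Theorem 1.* Since $G_1$ is regular, we may apply Lemma 13 to $x_0=\frac{10}3s$. A sweep set splits no tied pair, so (a) follows from Lemma 14.

For large $T$, we have $R(x_T)=O(k/n)=O(\phi_{G_1})$, so some sweep set is a Cheeger cut. If $n/k$ is large enough, $R(x_T)$ is also smaller than the third eigenvalue of every associated graph. Hence $x_T-\bar x\mathbf 1$ has a nonzero component along the second eigenvector. This is condition (1). ∎

## 5 Proof of Theorem 2

We keep the notation of Section 4, so $n$ is the number of vertices of $G_2$. Let $\delta>0$ be a small constant, on which implicit constants do not depend unless stated. For large even $n$, set
$$
k=\lfloor\sqrt n\rfloor,\qquad K=\lceil10\delta^{-1}\log n\rceil,\qquad m=Kd.
$$
Replace each vertex $a\ne v$ of $G_2$ by a *fiber* $V_a$ of $m$ vertices, and let $V_v=\{v\}$. A vertex in $V_a$ has *mass* $1/|V_a|$. On the resulting set $V^*$, define a hypergraph $G^*$ as follows.

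1. Give the *large hyperedge* $V^*\setminus\{v\}$ weight $1$.
2. For each $a\ne v$, give $V_a\cup\{v\}$ weight $1/m$, and deduct this from the weight of $\{v,a\}$ in $G_2$.
3. For each edge or triple $e$ of $G_2$, divide its remaining weight equally among all sets consisting of one vertex from each $V_a$, $a\in e$.
4. Join any two vertices of the same fiber with weight $B/m^2$.
5. Add loops so that every degree is $2m$ times the mass.

The last step is possible: before it, $v$ has degree at most $d$, and the other vertices have degree $1+O(1/K)$.

We measure time in units of $2K$. The velocity of $x(u)$ is then the net inflow at $u$, divided by $d$ times its mass. A solution on $G_2$, copied to all vertices of each fiber, is a solution on $G^*$.

Let $n'=n-1-1/m$. For $u\ne v$, this is the total mass of $V^*\setminus\{u,v\}$.

**Lemma 15.** *Let $u\ne v$ and $x_0=-mn'\mathbf 1_u$. At some time $t_3=O(\delta)$, the solution is constant on every fiber and has the form*
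$$
\alpha\mathbf 1+\gamma\mathbf 1_v+O(\delta/n),\qquad\gamma=1+O(\delta), \tag{13}
$$
*where the error is measured in $\|\cdot\|_\infty$. Until $t_3$, the solution is constant on the union of the two fibers of each hidden pair that does not contain $u$.*

*Proof.* By symmetry, the solution is always constant on each fiber, except at $u$.

*Step 1: a trial solution.* Consider
$$
\tilde x=\alpha\mathbf 1+\gamma\mathbf 1_v-mh\mathbf 1_u\qquad(\gamma,h\ge0),
$$
starting from $\alpha=\gamma=0$ and $h=n'$. Let every hyperedge containing $v$ draw its heat from $v$, and let every hyperedge containing $u$ deliver its heat to $u$. In all other cases, divide the heat equally among the vertices of the hyperedge other than $u,v$. Let $u$ and $v$ move at the resulting velocities, and let $\alpha$ move at the average velocity of the remaining vertices. This is a linear differential equation for $\alpha,\gamma,h$.

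The large hyperedge moves heat at rate $mh$. Among the other hyperedges of size at least two, those containing $u$ have total weight $O(n/m)$, and those containing both $u$ and $v$ have total weight $O(1/m)$. These other hyperedges contribute $O((h+\gamma)/n)$ to the velocity of each vertex outside $\{u,v\}$. It follows that
$$
\frac{dh}{dt}=-Kh+O\Big(h+\frac\gamma{mn}\Big),\qquad\frac{d\gamma}{dt}=\frac{Kh}{n'}+O\Big(\gamma+\frac hn\Big). \tag{14}
$$

Let $t_1$ be the first time with $h=\delta$, and $t_2$ the first time with $mh=\delta/n$. Until $t_2$, the second equation keeps $\gamma$ nonnegative. As long as also $\gamma\le2$, the first gives $dh/dt\le-Kh/2$, and the elapsed time is at most $\frac2K\log(mn^2/\delta)\le\delta$. Integrating (14) then gives
$$
\gamma=1-h/n'+O(\delta).
$$
Thus $\gamma$ stays below $2$, and $t_2\le\delta$.

*Step 2: comparison with the solution.* For $\tilde x$ to be an exact solution, the large hyperedge must draw from each vertex outside $\{u,v\}$ the amount that corrects its velocity to $d\alpha/dt$. These amounts sum to $mh$ by the definition of $d\alpha/dt$. Expressed as velocities, they equal $Kh/n'+O((h+\gamma)/n)$, which is nonnegative when $h\ge\delta$. Hence $x=\tilde x$ until $t_1$.

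On $[t_1,t_2]$, equal division leaves a velocity error of $O(1/n)$. Lemma 4 gives $\|x-\tilde x\|_\infty=O(\delta/n)$, so (13) holds at $t_2$.

After $t_2$, compare $x$ with the solution that starts from $\alpha\mathbf 1+\gamma\mathbf 1_v$. That solution is an affine image of the reference solution on $G_2$. By (12) and Lemma 4, the form (13) persists, with new $\alpha,\gamma$, for any further time $O(\delta)$.

*Step 3: $u$ rejoins its fiber.* Let $u'\neq u$ belong to the fiber $V_a$ of $u$. The gap $x(u')-x(u)$ starts positive, and it stays zero once it vanishes. At $t_2$, it is $O(\delta/n)$.

While the gap is positive, the hyperedge $V_a\cup\{v\}$ delivers heat only to $u$, and by (13) it closes the gap at speed at least $1/(2d)$. The remaining hypergraph is invariant under exchanging $u$ and $u'$. Monotonicity of its Laplacian, applied to $x$ and its image under this exchange, shows that it cannot widen the gap. Hence the gap vanishes by a time $t_3=t_2+O(\delta)$.

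*Step 4: the hidden pairs.* The last assertion is clear until $t_1$. On $[t_1,t_3]$, the vector of fiber averages has the form (13), apart from an additional error of at most $\delta$ at $a$. After multiplication by $10/3$, it satisfies the hypotheses of Lemma 12.

Consider a hidden pair not containing $u$. Its two fibers are constant, and edges act linearly. Apart from the large hyperedge, its equations are therefore those of $G_2$, evaluated at the fiber averages. The large hyperedge again only pushes the difference of its two values toward zero. By the proof of Lemma 12, this difference stays zero. ∎

*Proof of Theorem 2.* From $v$, the solution is a multiple of the reference solution on $G_2$. From any other vertex, it is a negative multiple of the solution in Lemma 15. For small $\delta$, Lemma 13 then applies to $\frac{10}{3\gamma}(x_{t_3}-\alpha\mathbf 1)$.

In both cases, until time $2^{2^{k-3}}$, each sweep set splits the union of the two fibers of at most one hidden pair. Returning to the original unit of time only lengthens this interval. For large times, the Rayleigh quotient in $G^*$ is $\frac d{2m}\cdot O(k/n)=O(k/m)$.

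Each edge weight in $G^*$ is the product of the masses of its endpoints and a factor that obeys the bounds used in Lemma 14. The proof of that lemma therefore applies with masses in place of cardinalities and $2m$ in place of $d$. It shows that $\phi_{G^*}=\Theta(k/m)$, that the above sweep sets have conductance $\Omega(n/m)$, and that every associated graph has third eigenvalue $\Omega(n/m)$. Eventual success follows as in Theorem 1.

Now treat $\delta$ as a fixed constant. Then $m=\Theta(n\log n)$, and $G^*$ has $n^*=\Theta(n^2\log n)$ vertices. For large $n$,
$$
\phi_{G^*}\le(n^*)^{-1/4},\qquad n/m=\Omega(1/\log n^*),\qquad k-3\ge(n^*)^{1/5}.
$$
Multiplying all weights by $50m^2/\eta^2$ makes them polynomially bounded integers. ∎

## Appendix A. Proof of Proposition 3

Let $\mathcal L=L_GD^{-1}$. Write $(\mathcal L^j)_{vv}=\sum_{i=1}^r\nu_i\vartheta_i^j$, where $r\le n$, the $\vartheta_i\in[0,2]$ are distinct eigenvalues, $\nu_i>0$, and $\sum_i\nu_i=1$. For a graph, (1) does not depend on $T$. It implies that the second eigenvalue, which is at most $2\phi_G$, is one of the $\vartheta_i$.

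Let $P\le(nW)^n$ be the product of the degrees, so that $P\mathcal L$ is an integer matrix. The Hankel determinant
$$
\det\big((\mathcal L^{i+j})_{vv}\big)_{0\le i,j<r}=\prod_i\nu_i\prod_{i<j}(\vartheta_i-\vartheta_j)^2
$$
is a positive integer multiple of $P^{-r(r-1)}$. Hence every $\nu_i$ is at least $(2P)^{-n^2}$. Splitting the eigenvalues at $4\phi_G$, we obtain
$$
R(x_t)=\frac{\sum_{\vartheta_i>0}\vartheta_i\nu_ie^{-2\vartheta_it}}{\sum_{\vartheta_i>0}\nu_ie^{-2\vartheta_it}}\le4\phi_G+2(2P)^{n^2}e^{-4\phi_Gt}.
$$
As $\phi_G\ge1/(n^2W)$, this is at most $5\phi_G$ after time $O(n^3\log(nW)/\phi_G)$. ∎

## Appendix B. Proofs of Sections 2 and 3

### B.1 Proof of Lemma 4

Suppose that $x$ and $x'$ have ranges $[a,b]$ and $[a',b']$ on a hyperedge $e$. For the coordinatewise maximum $\vee$ and minimum $\wedge$,
$$
f_e(x\vee x')\le (b\vee b')-(a\vee a'),\qquad f_e(x\wedge x')\le (b\wedge b')-(a\wedge a').
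$$
The two bounds sum to $f_e(x)+f_e(x')$, and neither exceeds $\max\{f_e(x),f_e(x')\}$. Hence $Q(x\vee x')+Q(x\wedge x')\le Q(x)+Q(x')$.

Let $c_t$ be the claimed bound and $z=(x_t-\tilde x_t-c_t\mathbf 1)^+$. For $p\in L_G(x_t)$ and $\tilde p\in L_G(\tilde x_t)$, convexity and the preceding inequality give
$$
2\langle p-\tilde p,z\rangle\ge Q(x_t)-Q(x_t-z)+Q(\tilde x_t)-Q(\tilde x_t+z)\ge0.
$$
Since $dc_t/dt=\|\epsilon_t\|_\infty$, the quantity $z^\top Dz$ is non-increasing. It starts at zero, so $z=0$. Changing signs gives the other bound. ∎

### B.2 Proof of Lemma 5

The three identities follow by differentiation from $\langle\lambda,z\rangle=\langle\lambda,\dot z\rangle=0$. As $\mu$ is bounded, $z$ never vanishes and $\int_0^\infty\|d\hat z/d\tau\|^2\,d\tau<\infty$. The limit set of a continuous curve on a sphere is nonempty, compact, and connected.

For every $z'\in\mathcal K$,
$$
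\Big\langle\frac{d\hat z}{d\tau}+A\hat z-\mu\hat z,\ z'\Big\rangle=\frac{\langle\lambda,z'\rangle}{\|z\|}\ge0.
$$
Take $\tau_j\to\infty$ with $\hat z(\tau_j)\to z_\infty\in\Gamma$, and integrate over $[\tau_j,\tau_j+1]$. In the limit, $\langle Az_\infty-\mu_\infty z_\infty,z'\rangle\ge0$. Equality holds for $z'=z_\infty$, which gives the coordinatewise statement. ∎

### B.3 Proof of Lemma 7

Write $H=H(y)$.

(i) For $p,q\ge0$ and real $a$, we have
$$
|p-a^+|+|q-a^-|\le2\sqrt{pq}+|p-q-a|. \tag{15}
$$
Let $e_i=|a_i-a_i^*|+|p_i-p_i^*|+|q_i-q_i^*|$, keeping only the first term for $i>k$, and let $e_0=0$. Since $|s_i-s_i^*|\le2e_i$, (15) gives $e_i\le3\eta e_{i-1}+O(\sqrt{H_i})$, where $H_i$ is the sum of the terms of $H$ with index $i$. Hence $\sum_ie_i^2=O(H)$. For the switches, apply (15) to $p_\sigma+p'_\sigma$ and $q_\sigma$, using $|s_\sigma-s_\sigma^*|\le5e_k$.

(iii) As $0\le b\le4a_0$, we have $g^2+b^2\le41a_0^2$ and $|s_i^*|\le2(2\eta)^ia_0$. So the coordinates of $y^*$ other than $g,b$ have total norm $O(\eta)a_0$. Using (i) and $|r_\sigma|\le p_\sigma+p'_\sigma+\sqrt H$, we get $\|y\|\le7a_0+O(\sqrt H)$. This implies (iii).

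(ii) Here $q_1^*\ge\eta a_0/4$. Thus $p_\sigma^*\le2^{k+3}\eta^{k+1}a_0\le\eta^2q_1^*$ for $k\ge4$. By (i),
$$
p'_\sigma\le p_\sigma^*+O(\sqrt H)\le\eta q_1+O(\sqrt H).
$$
Multiplying by $p'_\sigma$ and using $\eta q_1p'_\sigma\le H$ gives $p'_\sigma=O(\sqrt H)$. Together with (i) and $|r_\sigma-\Delta_\sigma|\le\sqrt H$, this proves $\|y-y^*\|=O(\sqrt H)$.

To bound $H(y-y^*)$, note that for all real $p,q,a$,
$$
(p-q-a)^2+pq\ge(p-q-a)^2-(p-q)^2/4\ge-a^2/3.
$$
Apply this to the coordinates of $y-y^*$, taking $a=\eta(s_{i-1}-s_{i-1}^*)$ at level $i$ and $a=\eta(s_\sigma-s_\sigma^*)$ at switch $\sigma$. The corresponding terms contribute at least $-O(\eta^2)H$ in total. The only remaining terms that are not squares are
$$
p'_\sigma\big(p_\sigma-p_\sigma^*+\eta(q_1-q_1^*)\big)\ge-\eta^2p'_\sigma q_1^*-O(\eta)H\ge-O(\eta)H.
$$
The last step uses $q_1^*\le q_1+O(\sqrt H)$ and $\eta q_1p'_\sigma\le H$. ∎

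### B.4 Proof of Lemma 8

Initially, $H=O(\eta^2)$. Consider the flow as long as $\|y-\mathbf 1_g\|\le1/10$ and $H\ge8\eta^{4k}$. During this period, $\ell>0$, $\theta\le1/8$, and $H(y^*)\le H/4$. Since $\langle\lambda,y-y^*\rangle\le0$, Lemma 7(ii) gives
$$
-\langle\dot y,y-y^*\rangle\ge\tfrac12\big(H(y)-H(y^*)+H(y-y^*)\big)\ge H/4.
$$
Thus $\|\dot y\|=\Omega(\sqrt H)$. By Lemma 5,
$$
\frac d{d\tau}\sqrt H=-\frac{\|\dot y\|^2}{\sqrt H}\le-\Omega(\|\dot y\|)\le-\Omega(\sqrt H).
$$
So $H$ decays exponentially, and the path has length $O(\sqrt{H(y(0))})=O(\eta)$. For small $\eta$, it stays within distance $1/20$ of $\mathbf 1_g$. At some finite time $\tau_0$, it therefore has $H\le8\eta^{4k}\le\varepsilon\|y\|^2$. ∎
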